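# What an output supervisor can teach a tunable linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stern, Frim, Candás, Liu and Balasubramanian recently extended contrastive learning to dynamical systems, using a supervisor that acts only on output nodes. We ask what the best supervisor of this kind could teach. We consider fully connected linear networks with tunable self-couplings, trained on episodes that are periodic or that last until the effect of the nudge has died out. If the couplings are reciprocal, slow learning conserves the hidden block of the squared coupling matrix. With $p$ input and output nodes in total, at most $p$ relaxation rates can fall below the slowest initial rate, at any learning rate. We then determine the reachable set exactly for slow learning from a generic network with one input, one output, and a periodic signal with enough harmonics. A reciprocal network reaches almost all of a level set of the conserved matrix, and nothing else. A non-reciprocal network can be steered, by a supervisor that knows its couplings, arbitrarily close to the response of any stable network of its size. An arbitrarily weak, temporary non-reciprocity $\kappa$ suffices to slow down a generic reciprocal network uniformly. The least total change of couplings needed is of order $1/\kappa$.

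## I. Introduction

An adaptive system must match its internal time scales to the signals it processes. A circuit that accumulates evidence, or a material that responds after a delay, needs slow internal modes. Yet a teacher can usually touch only a few of the system's parts. Contrastive learning addresses this difficulty for static tasks [1–3]. A supervisor nudges the outputs, the disturbance spreads physically, and each coupling adapts by comparing the nudged and free states.

Stern *et al.* [4], building on Ref. [5], carried this scheme over to trajectories. They separated the local rule from the supervisor, and found that the supervisor which yields exact gradient descent must generally act on every node. They identified broken time-reversal symmetry, and non-reciprocity in particular, as the obstacle. In its place they proposed a forward supervisor that acts only on outputs, and they called for better supervisors that are Probably Approximately Right (PAR). Exact gradients are available by other means, using time reversal [6], a rule that multiplies a trajectory by its reversed copy [7], or corrective forces throughout the network [8]. These methods leave open how much can be achieved by improving the output supervisor alone.

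Several limits are known for static learning. McGinnis, Kline and Mori [9] found that contrastive rules conserve a scalar mass of the tunable parameters. Dangol [10] refined this to one mass per sector of a circuit, and studied other invariants that are sums over single edges. Vu *et al.* [11] derived error floors for targets that a reciprocal network cannot represent. In machine learning, symmetries of the cost give conservation laws for gradient flow [12, 13]. Marcotte, Gribonval and Peyré [14] used Lie brackets to decide when such a list of laws is complete, and we use brackets for the same purpose.

Here we ask which networks can be reached under the rule of Ref. [4] when the output nudge is arbitrary. We answer for fully connected linear networks, in the setting of Sec. II. Reciprocal networks obey a matrix conservation law that traps their relaxation spectrum. It excludes tasks that they can represent exactly, including some that the gradient supervisor can teach. Non-reciprocal networks have no such invariant: from a generic start, only stability and the sign of one determinant restrict where they can go. Non-reciprocity thus makes the gradient harder to obtain, but removes an obstruction to learning from the output. We also find the cost of removing it with weak non-reciprocity, and give partial extensions to sparse and nonlinear networks.

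## II. Output supervision of linear networks

### A. The local rule

Consider $N\ge3$ nodes with a real coupling matrix $A$. All entries are tunable, including the diagonal, as in Appendix B of Ref. [4]. The network is *stable* if every eigenvalue of $A$ has negative real part, which is impossible with a zero diagonal.

We call the $p$ input and output nodes *ports*, and denote the set of hidden nodes by $H$. Let $x$ be the free trajectory and $x+\eta\xi$ the clamped one. An output supervisor applies no force to hidden nodes, so

$$\dot x_H=(Ax)_H,\qquad \dot\xi_H=(A\xi)_H. \tag{1}$$

These equations are exact for any nudge strength $\eta$. The supervisor may know the whole network and may anticipate future errors.

Over an episode of duration $T$, the local rule of Ref. [4] accumulates

$$Y=\int_0^T \xi(t)\,x(t)^\top dt. \tag{2}$$

A non-reciprocal network is updated by $\Delta A=\alpha Y$. A reciprocal network has $A=A^\top$ and is updated by $\Delta A=\alpha\,\mathrm{sym}\,Y$, where $\mathrm{sym}\,Y=(Y+Y^\top)/2$. By *slow learning* we mean the corresponding flows in training time $\tau$, namely $dA/d\tau=Y$ and $dA/d\tau=\mathrm{sym}\,Y$.

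### B. Complete episodes

Integrating the time derivative of $\xi_Hx_H^\top$ and using Eq. (1) gives

$$(AY+YA^\top)_{HH}=\big[\xi_Hx_H^\top\big]_0^T. \tag{3}$$

We call an episode *complete* if the right side vanishes. One example is a whole number of periods of a periodic state, which includes static training. Another is an episode in which the free and clamped trajectories start together and are followed until they merge again, with $T=\infty$ allowed.

### C. The reachable set

To determine exactly what can be taught, we use one input node and a different output node, with coordinate unit vectors $b$ and $c$:

$$\dot x=Ax+b\,u(t),\qquad \dot\xi=A\xi+c\,n(t). \tag{4}$$

The behavior of the network is described by its impulse response $g(t)=c\cdot e^{At}b$. We measure its distance from a target $g^*$ in $L^2(0,\infty)$. Thus $\|g-g^*\|_2$ is the root mean square output error for unit white noise at the input.

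In the *periodic protocol*, $u$ is a fixed continuous signal of period $T$. It has nonzero harmonics at $N$ or more positive frequencies, among which we select $\omega_1,\dots,\omega_N$. A triangle wave will do. Each episode is one period of the periodic state. The supervisor chooses any bounded measurable nudge $n(t;\tau)$ of period $T$ in $t$.

A network is *reachable* from $A_0$ if some such nudge brings slow learning to it in finite training time, through stable networks. For a quadratic cost, the nudge $n$ is what the forward supervisor applies when its target is $c\cdot x+n$. The reachable set is therefore also what the forward supervisor can teach with a freely chosen schedule of targets.

## III. Reciprocal networks

### A. A conserved matrix

Define

$$Q(A)=(A^2)_{HH}. \tag{5}$$

Each entry of $Q$ is the overlap between the coupling patterns of two hidden nodes. Under the reciprocal rule, $A\,\Delta A+\Delta A\,A=\alpha\,\mathrm{sym}(AY+YA)$. Equation (3) then gives the exact change in one step:

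$$\Delta Q=\alpha\,\mathrm{sym}\big[\xi_Hx_H^\top\big]_0^T+\big((\Delta A)^2\big)_{HH}. \tag{6}$$

The first term vanishes for a complete episode. The second is positive semidefinite, and is absent in slow learning.

Let $\lambda_1\le\dots\le\lambda_N$ be the relaxation rates of a stable network, that is, the eigenvalues of $-A$. Let $q_1\le\dots\le q_{N-p}$ be the eigenvalues of $Q$. Since $Q$ is a principal submatrix of $A^2$, Cauchy's interlacing theorem gives

$$\lambda_k^2\le q_k\le\lambda_{k+p}^2. \tag{7}$$

Adding a positive semidefinite matrix cannot lower any $q_k$. Marking initial values by a superscript $0$, we find $\lambda_{k+p}^2\ge q_k\ge q_k^0\ge(\lambda_k^0)^2$. If $Q$ is constant, the initial and final networks can be exchanged in this chain. This proves the following result.

**Theorem 1.** *Let a fully connected reciprocal linear network with $p$ ports be trained on complete episodes, with any inputs and any output supervisor. Suppose it is stable before and after training. At any learning rate,*

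$$\lambda_{k+p}\ge\lambda_k^0,\qquad 1\le k\le N-p. \tag{8}$$

*In slow learning, $Q$ is conserved and also $\lambda_k\le\lambda^0_{k+p}$.*

In slow learning, then, the number of modes below any given rate changes by at most $p$. Contrastive learning is known to create soft modes [15]. Here it can create at most $p$ below the initial spectrum, however many hidden nodes are available.

A version of the law also holds for aperiodic signals. If episodes follow one another at fixed $\alpha$ with no reset, the boundary terms in Eq. (6) telescope. The matrix $Q-\alpha\,\mathrm{sym}(\xi_Hx_H^\top)$ is then nondecreasing from step to step.

For static tasks, the conservation law has a familiar origin. An invertible change of hidden coordinates in the energy $-x\cdot Ax/2$ leaves the static response unchanged, and $Q$ is the charge of this symmetry in the sense of Ref. [13]. The dynamical response has no such symmetry, since rescaling hidden coordinates in the energy changes the rates. The local rule conserves the charge nonetheless.

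### B. Tasks that cannot be taught

Take the two ports of Eq. (4). Let $\beta_k$ and $\gamma_k$ be the components of $b$ and $c$ in an orthonormal eigenbasis of $A$. Then

$$g(t)=\sum_k r_ke^{-\lambda_kt},\qquad r_k=\beta_k\gamma_k,\qquad \sum_kr_k=0,\qquad \sum_k|r_k|\le1. \tag{9}$$

First consider the *slow-down task*. A network with response $g_0(t)$ must learn $g_0(\epsilon t)$, where $0<\epsilon<1$. The reciprocal network $\epsilon A_0$ solves this task.

For generic $A_0$, the rates are distinct, every $r_k$ is nonzero, and $\sum_k|r_k|<1$. Any solution with $N$ nodes must then have rates $\epsilon\lambda_k^0$. By Theorem 1, no output supervisor can teach the task exactly on complete episodes once $\epsilon<\lambda_k^0/\lambda_{k+2}^0$ for some $k$. In contrast, the gradient supervisor teaches it for every $\epsilon$, given a suitable schedule of targets (Appendix A).

Next consider a broadband version of the *lag task* of Ref. [4], in which the target response is a delayed pulse. Here the obstruction gives an error bound that does not depend on $N$.

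**Corollary 1.** *In the setting of Theorem 1, take the two ports of Eq. (4), and let all initial rates be at least $\lambda_->0$. If $g^*$ is supported in $[t_0,t_0+\sigma]$ with $5\sigma<t_0$, the trained response satisfies*

$$\|g-g^*\|_2\ \ge\ \sqrt{1-\frac{5\sigma}{t_0}}\;\|g^*\|_2-\frac1{\sqrt{2\lambda_-}}. \tag{10}$$

*Moreover, for each $\delta>0$ there is a nonzero target that is exactly the response of a stable reciprocal network, and for which every such trained network, of any size, has $\|g-g^*\|_2\ge(1-\delta)\|g^*\|_2$.*

The proof is in Appendix B. For these targets, training does scarcely better than a silent output, however well its steps align with the gradient. This is consistent with the lag experiments of Ref. [4], in which training prescribes the response at a single frequency.

### C. The reachable set

Call an eigenvector of $A$ a *dark mode* if it vanishes at both ports. Apart from dark modes, $Q$ is generically the only obstruction.

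**Theorem 2.** *Let $A_0$ be stable and symmetric, with no dark mode, and let $Q(A_0)$ have distinct eigenvalues. Under the reciprocal rule and the periodic protocol, the reachable networks are exactly the stable symmetric $A$ with no dark mode and with $Q(A)=Q(A_0)$.*

The proof is in Appendix C. The reachable set has dimension $2N-1$, inside a space of dimension $N(N+1)/2$.

The spectral restriction is also sharp. Fan and Pall [16] showed that interlacing is sufficient for the existence of a real symmetric matrix with a given spectrum and a given principal submatrix. Hence every positive spectrum that satisfies Eq. (7), with $p=2$ and the initial $q_k$, is a limit of reachable spectra.

### D. Sparse and nonlinear networks

The diagonal part of the conservation law holds more widely. Suppose the internal forces derive from an energy $E=\sum_iw_im_i(x)$. Here $m_i$ is a monomial of degree $k_{ia}$ in $x_a$, and every $w_i$ is tuned at a fixed relative rate $\alpha_i>0$.

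For small nudges and slow learning, the rule of Ref. [4] is $dw_i/d\tau=-\alpha_i\,\partial_\eta\int m_i\,dt$, where $\partial_\eta$ differentiates along the clamped trajectories at $\eta=0$. At a hidden node $a$ we have $\dot x_a=-\partial E/\partial x_a$, so

$$\frac{d}{d\tau}\sum_i\frac{k_{ia}w_i^2}{2\alpha_i}=-\partial_\eta\!\int_0^T\! x_a\frac{\partial E}{\partial x_a}\,dt=\partial_\eta\!\int_0^T\! x_a\dot x_a\,dt=[\xi_ax_a]_0^T. \tag{11}$$

Complete episodes therefore conserve one quantity at each hidden node, for any pattern of interactions.

For a linear network on any graph, with tunable self-couplings, this quantity is $(A^2)_{aa}$. It follows that $\sum_k\lambda_k^2\ge\mathrm{tr}\,Q(A_0)$ throughout training. If the initial rates are distinct and all $r_k\ne0$, the slow-down task is again impossible once $\epsilon^2<\mathrm{tr}\,Q(A_0)/\mathrm{tr}\,A_0^2$.

## IV. Non-reciprocal networks

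### A. The reachable set

Equation (3) constrains non-reciprocal updates as well. In the periodic protocol, the updates available at a given network span at most $2N-1$ of the $N^2$ directions (Appendix C). However, these directions turn as the network changes, and alternating among them produces motion in all the others. Define

$$D(A)=\det\,[\,c,\ Ac,\ \dots,\ A^{N-1}c\,]. \tag{12}$$

This determinant is nonzero exactly when a force at the output can excite every mode.

**Theorem 3.** *Let $A_0$ be stable, with $D(A_0)\neq0$. Under the non-reciprocal rule and the periodic protocol, the reachable networks are exactly the stable $A$ with $D(A)D(A_0)>0$. Any continuous path from $A_0$ in this set can be followed to any accuracy, up to a change of speed.*

The proof is in Appendix C. Reversing the sign of one hidden coordinate changes the sign of $D$ and preserves $g$. Also, matrices with $D\ne0$ are dense. The response of *any* stable $N$-node network can therefore be taught to any accuracy. The supervisor can also shadow the path of exact gradient descent, as long as that path stays in the reachable set.

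Weak training signals carry this freedom over to nonlinear recurrent networks.

**Corollary 2.** *Consider $\dot x=W\phi(x)-x+a\,b\,u(t)$, where $\phi$ is smooth and acts componentwise, with $\phi(0)=0$ and $\phi'(0)=1$. Let $W_0-I$ and $W_1-I$ be stable, with nonzero values of $D$ of the same sign. For every sufficiently small amplitude $a>0$, the periodic protocol can take $W_0$ to $W_1$ under the small-nudge rule $dW/d\tau=\int_0^T\xi\,\phi(x)^\top dt$, evaluated on the periodic state near zero.*

### B. The cost of weak non-reciprocity

By Theorem 3, a generic reciprocal network can reach $\epsilon A_0$ if it is allowed to become non-reciprocal on the way. To see how, write $A=S+K$, with $S$ symmetric and $K$ antisymmetric. For slow learning on complete episodes, the symmetric part of Eq. (3) reads

$$\frac{d}{d\tau}(S^2)_{HH}=\Big(\frac{dS}{d\tau}K-K\frac{dS}{d\tau}\Big)_{HH}. \tag{13}$$

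The right side integrates to signed areas swept out by pairs of symmetric and antisymmetric couplings. This resembles swimming at low Reynolds number, where displacement accumulates from loops in the space of shapes [17]. Let $L=\int\|dA/d\tau\|\,d\tau$ be the total change of couplings, in operator norm.

**Theorem 4.** *Suppose slow learning with the non-reciprocal rule, on complete episodes, joins symmetric matrices $A_0$ and $A_1$ while keeping $\|K\|\le\kappa$. Then*

$$2\kappa L\ \ge\ \|Q(A_1)-Q(A_0)\|. \tag{14}$$

*Conversely, for $A_0$ in an open dense set of stable symmetric matrices and $0<\epsilon<1$, there is a constant $C(A_0,\epsilon)$ with the following property. For every sufficiently small $\kappa>0$, the periodic protocol can reach $\epsilon A_0$ with $\|K\|\le\kappa$ and $L\le C/\kappa$.*

Integrating Eq. (13) and using $\|dS/d\tau\|\le\|dA/d\tau\|$ gives Eq. (14). The converse is proved in Appendix D. For the slow-down task, the right side of Eq. (14) is $(1-\epsilon^2)\|Q(A_0)\|>0$, so the order $1/\kappa$ is optimal.

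## V. Discussion

We have determined what output supervision can teach a generic, fully connected linear network with two ports in the periodic protocol. In the reciprocal case, the hidden time scales are largely fixed at initialization, and no improved PAR supervisor can change this. In the non-reciprocal case, every representable response can be approached, so that the remaining problem is to design the supervisor.

The derivation also shows how a device can escape the reciprocal obstruction. It can allow a weak temporary asymmetry, at the cost given by Theorem 4. It can add ports. It can also be reset while it is still responding to the nudge, as may happen in the examples of Ref. [4] that restart each episode. The boundary term in Eq. (6) then survives, and it is the only term that can lower $Q$. This can be tested by recording the hidden state at the ends of each episode.

Our results have two main limitations. First, the matrix law depends on the parametrization. It does not cover fixed self-couplings, inertia, or networks tuned through their conductances. Second, the supervisors in Theorems 2–4 use knowledge of the network, and we have not shown that they are scalable. Our results therefore do not contradict the scalability argument of Ref. [4]. It remains open whether a supervisor that sees only the output can efficiently exploit the freedom in Theorem 3, and which sparse non-reciprocal networks share that freedom.

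## Appendix A: The gradient supervisor teaches the slow-down task

Consider the open set of stable symmetric matrices with distinct rates, all $r_k\ne0$, and $\sum_k|r_k|<1$. On this set, let $\Psi(A)=(\lambda,r)$, with values in the hyperplane $\sum_kr_k=0$.

We first show that $d\Psi$ is onto. The rates can be varied freely at fixed eigenvectors. Rotating the eigenvectors produces any variation of $(\beta,\gamma)$ that keeps the pair orthonormal. Given a desired variation $\delta r_k=r_kz_k$ with $\sum_k\delta r_k=0$, set $\delta\beta_k=\beta_ky_k$ and $\delta\gamma_k=\gamma_k(z_k-y_k)$. This preserves orthogonality, and it preserves the norms if

$$\sum_k\beta_k^2y_k=0,\qquad\sum_k\gamma_k^2y_k=\sum_k\gamma_k^2z_k.$$

The vectors $(\beta_k^2)$ and $(\gamma_k^2)$ both sum to one, and they differ because $\sum_k|r_k|<1$. They are therefore independent, and a solution $y$ exists.

Next let $J$ be the derivative with respect to $A$ of the periodic output $c\cdot x\in L^2(0,T)$. The variation of the transfer function is

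$$\sum_k\Big[\frac{\delta r_k}{s+\lambda_k}-\frac{r_k\,\delta\lambda_k}{(s+\lambda_k)^2}\Big].$$

Its numerator has degree less than $2N$. If it vanishes at the $2N$ points $\pm i\omega_j$, then $\delta r=\delta\lambda=0$. Hence $\ker J=\ker d\Psi$.

Gradient descent on the quadratic cost with target $x^*$ has velocity $J^\dagger(x^*-c\cdot x)$. By choosing the target, we obtain any velocity in $(\ker d\Psi)^\perp$. At each point, exactly one such velocity moves $\Psi$ along the path $(e^{-\tau}\lambda^0,r^0)$, and it depends smoothly on $A$. The resulting motion continues up to $\tau=\ln(1/\epsilon)$. Indeed, the preimage of this path is compact, because the orthogonal group is. The final response is $g_0(\epsilon t)$.

## Appendix B: Error bound for the lag task

Let $f$ be a combination of $e^{-\mu_1t}$ and $e^{-\mu_2t}$, with $0<\mu_1\le\mu_2$. It lies in the span of the orthonormal Takenaka–Malmquist functions

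$$f_1=\sqrt{2\mu_1}\,e^{-\mu_1t},\qquad f_2=\sqrt{2\mu_2}\Big[e^{-\mu_2t}-2\mu_1\!\int_0^t\! e^{-\mu_1(t-t')-\mu_2t'}dt'\Big].$$

We have $\mu_1(t-t')+\mu_2t'\ge(\mu_1t+\mu_2t')/2$. By the Cauchy–Schwarz inequality, the integral is therefore at most $e^{-\mu_1t/2}\sqrt{t/\mu_2}$. The two terms of $f_2$ have opposite signs. Using $ze^{-z}\le1/e$ and $z^2e^{-z}\le4/e^2$ for $z\ge0$, we find $tf_1^2\le1/e$ and $tf_2^2\le32/e^2$. These constants sum to less than $5$, so

$$f(t)^2\le5\|f\|_2^2/t.$$

If $g^*$ is supported in $[t_0,t_0+\sigma]$, it follows that $|\langle f,g^*\rangle|\le\sqrt{5\sigma/t_0}\,\|f\|_2\|g^*\|_2$. Therefore

$$\|f-g^*\|_2\ge\sqrt{1-5\sigma/t_0}\;\|g^*\|_2. \tag{B1}$$

Take $f$ to be the two slowest terms of Eq. (9). Theorem 1 gives $\lambda_3\ge\lambda_-$, so $|g-f|\le e^{-\lambda_-t}$ and $\|g-f\|_2\le(2\lambda_-)^{-1/2}$. This proves Eq. (10).

For the second statement, note that finite sums $\sum_kr_ke^{-\mu_kt}$ with $\mu_k>0$ are dense in $L^2(0,\infty)$. They remain dense under the condition $\sum_kr_k=0$, since one very fast term can restore it. Approximate a pulse with small $\sigma/t_0$ by such a sum $g_1$. By Eq. (B1), we can arrange that $g_1$ has distance at least $(1-\delta/2)\|g_1\|_2$ from every combination of two decaying exponentials. Multiply $g_1$ by a positive constant so that $\sum_k|r_k|\le1$.

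Set $\beta_k=|r_k|^{1/2}$ and $\gamma_k=\mathrm{sgn}(r_k)|r_k|^{1/2}$. Add one mode to bring $\beta$ to unit length, and another to do the same for $\gamma$. The pair is now orthonormal, so an orthogonal matrix $O$ maps it to $(b,c)$. The network $A^*=-O\,\mathrm{diag}(\mu)\,O^\top$ has response $g_1$.

The response of $\epsilon A^*$ is $g_1(\epsilon t)$. It obeys the same bound on its relative distance from combinations of two exponentials, and its norm is $\epsilon^{-1/2}\|g_1\|_2$. For small $\epsilon$, the remainder $(2\lambda_-)^{-1/2}$ is less than $\delta/2$ times this norm. This completes the proof of Corollary 1.

## Appendix C: Reachable sets

We use the Chow–Rashevskii theorem [18]. Suppose smooth vector fields and their iterated Lie brackets span the tangent space at every point of a connected manifold. Then any two points are joined by finitely many arcs of the flows of these fields, run forward or backward. In our setting, a flow is run backward by changing the sign of the nudge.

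### 1. Available updates

Let $G_s=(sI-A)^{-1}$ and

$$X_s^{vw}=(G_sv)(G_{-s}w)^\top.$$

If $u$ contains the harmonic $\mathrm{Re}(u_je^{i\omega_jt})$, the nudge $\mathrm{Re}(\nu e^{i\omega_jt})$ gives $Y=\frac T2\mathrm{Re}(\nu\bar u_jX^{cb}_{i\omega_j})$. The real and imaginary parts of $X_{i\omega_j}^{cb}$ are thus available updates. We call them the *control fields*.

Write $\partial_X$ for the derivative in $A$ along $X$, and $[X,Z]=\partial_XZ-\partial_ZX$. Since $\partial_XG_s=G_sXG_s$,

$$\partial_{yz^\top}X_s^{vw}=(z\cdot G_sv)\,X_s^{yw}+(z\cdot G_{-s}w)\,X_s^{vy}. \tag{C1}$$

Work in a small neighborhood of a given stable matrix. Let $\mathfrak M$ be the set of combinations, with smooth coefficients, of the control fields and their iterated brackets. It is closed under brackets. We write $X\equiv Z$ if $X-Z\in\mathfrak M$. By "large $s$" we mean real $s$ of large absolute value.

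Let $d(s)=\det(sI-A)$. Then $d(s)d(-s)X_s^{cb}$ is a polynomial in $s$ of degree at most $2N-2$. Interpolation at the points $\pm i\omega_j$ shows that its coefficients lie in $\mathfrak M$. So does $X_s^{cb}$ for large $s$. So do the coefficients $Z_m^b$ of the expansion

$$X_s^{cw}=-\sum_{m\ge0}\frac{Z_m^w}{s^{m+2}},\qquad Z_m^w=\sum_{j+k=m}(-1)^kA^jc\,(A^kw)^\top. \tag{C2}$$

In particular, $Z_0^b=cb^\top\in\mathfrak M$.

Finally, the map $\mathcal LX=AX+XA^\top$ is invertible for stable $A$. From $AG_s=sG_s-I$ we get

$$\mathcal LX_s^{vw}=-(G_sv)w^\top-v(G_{-s}w)^\top. \tag{C3}$$

The two terms vanish at infinity and have poles in opposite half planes. A linear functional that annihilates their sum for all large $s$ must therefore annihilate each term. Consequently, at fixed $A$,

$$\mathrm{span}_s\{\mathcal LX_s^{vw}\}=\mathrm{span}_{j\ge0}\{(A^jv)w^\top,\ v(A^jw)^\top\}. \tag{C4}$$

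Every update in the periodic protocol thus lies in $\mathcal L^{-1}\mathcal E$, where $\mathcal E=\{cy^\top+zb^\top:y,z\in\mathbb R^N\}$ has dimension $2N-1$.

### 2. Proof of Theorem 3

Assume $D(A)\ne0$. We show in five steps that $\mathfrak M$ contains every constant matrix.

*Step 1.* By Eq. (C1), $[cb^\top,X_s^{cb}]\equiv(b\cdot G_{-s}b)X_s^{cc}$. The coefficient is nonzero for large $s$, so $X_s^{cc}\in\mathfrak M$. Interpolating as before, we find that $\mathfrak M$ contains $Z_0^c=cc^\top$ and $Z_1^c=Ac\,c^\top-c(Ac)^\top$.

*Step 2.* Direct differentiation, using $b\cdot c=0$, gives

$$[Z_1^c,Z_1^b]=Ac\,b^\top-(c\cdot Ac)\,cb^\top+(b\cdot Ac)\,cc^\top.$$

Hence $Ac\,b^\top\in\mathfrak M$. Since $Z_1^b=Ac\,b^\top-c(Ab)^\top$, also $c(Ab)^\top\in\mathfrak M$.

*Step 3.* By Eq. (C1) and Step 1,

$$[X_s^{cb},\,c(Ab)^\top]\equiv(b\cdot G_{-s}b)\,c(G_sc)^\top.$$

Because $D\ne0$, we can choose $N$ large values of $s$ for which the vectors $G_sc$ form a basis near the given matrix. Thus $cy^\top\in\mathfrak M$ for every smooth vector function $y(A)$.

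*Step 4.* Use Eq. (C1), the identity $G_sAc=sG_sc-c$, and Step 3. For $w\in\{b,c\}$ they give

$$[X_s^{cw},\,Ac\,b^\top]\equiv(c\cdot G_{-s}w)\,G_sc\,b^\top+(b\cdot G_{-s}w)\,G_sc\,c^\top.$$

Since $-sG_{-s}\to I$, these two relations can be solved for $G_sc\,b^\top$ and $G_sc\,c^\top$ at large $s$. Thus $yb^\top$ and $yc^\top$ lie in $\mathfrak M$ for every smooth $y(A)$.

*Step 5.* In $Z_2^b=A^2c\,b^\top-Ac(Ab)^\top+c(A^2b)^\top$, the outer terms lie in $\mathfrak M$ by Steps 3 and 4. Hence the middle term does too. For constant vectors $y$ and $z$,

$$\big[zb^\top,\,[yc^\top,\,Ac(Ab)^\top]\big]=\big[zb^\top,\,y(Ab)^\top\big]=yz^\top.$$

The brackets therefore span all directions wherever $D\ne0$.

To check connectedness, note that a matrix with $D\ne0$ is determined continuously by two independent pieces of data. One is its characteristic polynomial. The other is the matrix in Eq. (12), which conjugates it to companion form. Stable monic real polynomials form a connected set, since all roots can be moved along straight lines to $-1$. Invertible matrices with first column $c$ and a given sign of determinant also form a connected set.

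The Chow–Rashevskii theorem now shows that every stable $A$ with $D(A)D(A_0)>0$ is reachable. Applying it in a chain of small balls along a given path proves the last statement of Theorem 3.

Conversely, suppose training arrives at a matrix with $D=0$. There is then a complex row vector $\ell\ne0$ with $\ell A=\mu\ell$ and $\ell c=0$. For any stable matrix in the affine space $\{A:\ell A=\mu\ell\}$, the periodic state has $\ell\xi=0$, so $\ell Y=0$. The learning flow is thus tangent to this space. For bounded nudges it is also locally Lipschitz in $A$. Uniqueness of solutions, applied backward in $\tau$, puts $A_0$ in the same space. This contradicts $D(A_0)\ne0$, so $D$ keeps its sign.

### 3. Proof of Theorem 2

Now restrict to symmetric $A$, and define $\mathfrak M$ using the symmetrized control fields. Write $\hat X_s^{vw}=\mathrm{sym}\,X_s^{vw}$, so that $\hat X_s^{vw}=\hat X_{-s}^{wv}$. As before, $\mathfrak M$ contains $cb^\top+bc^\top$, and it contains $\hat X_s^{cb}$ for large $s$ of either sign. With $\chi_v(s)=v\cdot G_sv$, Eq. (C1) gives

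$$[cb^\top+bc^\top,\,\hat X_{\pm s}^{cb}]\equiv\chi_c(\pm s)\,\hat X_s^{bb}+\chi_b(\pm s)\,\hat X_s^{cc}.$$

For $s>\lambda_N$, the spectral decomposition shows that $0<\chi_v(s)<-\chi_v(-s)$ for $v\in\{b,c\}$. The determinant $\chi_c(s)\chi_b(-s)-\chi_c(-s)\chi_b(s)$ would not be controlled by this inequality, so the arguments in the last display matter. In Eq. (C1), the coefficient of $\hat X^{cc}$ comes from the factor $G_{-s}b$ and carries the opposite sign of $s$. The two relations, with their correct arguments, are

$$[cb^\top+bc^\top,\,\hat X_{\pm s}^{cb}]\equiv\chi_c(\pm s)\,\hat X_s^{bb}+\chi_b(\mp s)\,\hat X_s^{cc}, \tag{C5}$$

and Eq. (C5) replaces the preceding display. Its determinant is $\chi_c(s)\chi_b(s)-\chi_c(-s)\chi_b(-s)$, which is negative by the inequality above. Hence $\hat X_s^{vw}\in\mathfrak M$ for all $v,w\in\{b,c\}$ and large $s$.

Use $M=A^2$ as a coordinate. It maps the stable symmetric matrices diffeomorphically onto the positive definite ones, with derivative $\mathcal L$. By Eq. (C4), the values of $\mathfrak M$ in this coordinate span all matrices $\mathrm{sym}(A^jv\,w^\top)$ with $v,w\in\{b,c\}$.

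If there is no dark mode, the vectors $A^jb$ and $A^jc$ span $\mathbb R^N$. Otherwise their orthogonal complement would be invariant and would contain an eigenvector. We thus obtain every symmetric matrix with zero hidden block, which is the whole tangent space of the level set of $Q$.

This level set is $\{M\succ0:M_{HH}=Q(A_0)\}$, a convex open subset of an affine space. A dark mode is an eigenvector of $Q(A_0)$ that is annihilated by both port rows of $M$. Since $Q(A_0)$ has distinct eigenvalues, dark modes occur on $N-2$ affine subspaces of codimension two. Removing these leaves a connected dense set, on which the Chow–Rashevskii theorem applies.

Conversely, Theorem 1 confines training to the level set. If $\ell$ is a dark mode with $A\ell=\mu\ell$, then $\ell\cdot x=\ell\cdot\xi=0$, so $(\mathrm{sym}\,Y)\ell=0$. The uniqueness argument used above shows that a dark mode cannot appear in finite training time.

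### 4. Proof of Corollary 2

Put $x=a\tilde x$ and $A=W-I$. The equation for $\tilde x$ is smooth in $a$, and reduces to Eq. (4) at $a=0$. For stable $A$, the matrix $e^{AT}$ has no eigenvalue $1$. By the implicit function theorem, the periodic state and its linear response to nudges are smooth in $(a,A)$ near $a=0$. The control fields, divided by $a$, therefore converge with all derivatives to those of the linear network, uniformly on compact sets.

Choose a connected open set that contains $W_0-I$ and $W_1-I$, with compact closure inside the reachable set of Theorem 3. At $a=0$, finitely many brackets span all directions throughout this closure. They still do so for small $a$, and the Chow–Rashevskii theorem applies.

## Appendix D: Slowing down with weak non-reciprocity

We use a standard consequence of the ball–box estimates [18, 19]. Suppose smooth control fields and their first brackets span all directions at every point of a compact set. Then there is a constant $C_1$ such that any two points of the set at a sufficiently small distance $\rho$ are joined by a controlled path of length at most $C_1\sqrt\rho$.

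Control fields $X$ and $Z$ satisfy $\mathcal LX,\mathcal LZ\in\mathcal E$ at every $A$. Differentiating each relation along the other field and subtracting gives

$$\mathcal L[X,Z]+\Omega(X,Z)\in\mathcal E,\qquad \Omega(X,Z)=X(Z-Z^\top)-Z(X-X^\top). \tag{D1}$$

The control fields and their first brackets therefore span all directions at $A$ under two conditions:

1. Each of the families $\{A^jb\}$ and $\{A^jc\}$ spans $\mathbb R^N$. By Eq. (C4), the control fields then span $\mathcal L^{-1}\mathcal E$.
2. The values of $\Omega$ on $\mathcal L^{-1}\mathcal E$, together with $\mathcal E$, span all matrices.

Both conditions are unchanged when $A$ is multiplied by a positive number. Each says that a matrix depending rationally on $A$ has full rank. Each therefore holds on an open dense set of stable symmetric matrices, provided it holds at one such matrix. The first holds whenever the rates are distinct and no eigenvector is orthogonal to $b$ or to $c$.

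For the second, take $A=A_P\oplus(-I)$. The port block $A_P$ is stable and symmetric, with off-diagonal entry $\theta>0$. The matrix $R=(I-A_P)^{-1}$ then has positive entries.

For a vector $v$ supported on hidden nodes, set $U_v=v(Rb)^\top$ and $V_v=(Rc)v^\top$. These lie in $\mathcal L^{-1}\mathcal E$, since $\mathcal LU_v=-vb^\top$ and $\mathcal LV_v=-cv^\top$. So do $Z_0^b$ and $Z_1^b$. For hidden vectors $v$ and $w$ we compute, modulo $\mathcal E$,

$$\begin{aligned}
\Omega(Z_1^b,Z_0^b)&=-\theta\,bc^\top,\\
\Omega(U_v,Z_0^b)&=-(b\cdot Rb)\,vc^\top,\\
\Omega(Z_1^b,V_v)&=\theta\,(b\cdot Rc)\,bv^\top,\\
\Omega(U_v,V_w)&=(Rb\cdot Rc)\,vw^\top-(v\cdot w)(b\cdot Rc)^2\,bc^\top.
\end{aligned}$$

The leading coefficient in each line is nonzero. These matrices therefore supply every entry outside the output row and the input column, while $\mathcal E$ supplies the rest. This verifies the second condition.

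For generic $A_0$, both conditions thus hold along the entire segment from $A_0$ to $\epsilon A_0$. Let $\Lambda=(1-\epsilon)\|A_0\|$ be its length. Cut it into $m=\lceil C_1^2\Lambda/\kappa^2\rceil$ equal pieces.

For small $\kappa$, the ends of each piece are joined by a training path of length at most $C_1\sqrt{\Lambda/m}\le\kappa$. This path stays within distance $\kappa$ of the segment. It is therefore stable and has $\|K\|\le\kappa$. The total length is at most $m\kappa\le C_1^2\Lambda/\kappa+\kappa$, which completes the proof of Theorem 4.
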